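# MULTILEVEL ALGORITHMS FOR SINGULAR AND DEGENERATE CONSTRAINED COMPACT FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the fast convergence theory of Kelley and Sachs for bound constrained compact fixed point problems to singular, nonisolated, and not strictly complementary solutions. We assume piecewise constant discretizations with error $O(2^{-L})$ in the Lipschitz norm, $O(2^{\beta L})$ unknowns, and evaluation cost $O(2^{\gamma L})$, where $\gamma\ge\beta+1/2$. Singularity is measured by a covering exponent $\nu$ of the sets of approximate solutions. If $\nu<\gamma$, one fine mesh evaluation and work of lower order turn an iterate with small error $\delta$ into a finite set of iterates with residuals $O(\delta^2)$. At least one of them has error $O(\delta^2)$, and under an error bound all do. With no initial iterate, all solutions are located to within $O(2^{-L})$ in $O(2^{L\max(\gamma,\nu)})$ operations, up to logarithmic factors if $\nu=\gamma$. This exponent is optimal for deterministic methods on Lipschitz problems. The constants are exponential in the size of a fixed coarse mesh.

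**Key words.** multilevel method, compact fixed point problem, singular solution, strict complementarity, parabolic boundary control

**AMS subject classifications.** 47H10, 49M15, 65J15, 65Y20

## 1. Introduction.

This paper is about the cost of solving

$$\mathcal F(u)=u-\mathcal P(\mathcal K(u))=0 \tag{1.1}$$

in $X=L^\infty(\Omega)$. Here $\Omega\subset R^d$ is the closure of a bounded open set, $\mathcal K$ is a compact nonlinear map, and $\mathcal P$ is the pointwise projection onto

$$\mathcal U=\{u\in X\mid u_{min}\le u\le u_{max}\},$$

with continuous bounds $u_{min}\le u_{max}$. The model problem, taken from [16], is to minimize

$$\frac12\int_0^1(y(T,x)-y_d(x))^2\,dx+\frac\alpha2\int_0^Tu^2(t)\,dt \tag{1.2}$$

over $\mathcal U$, where $\alpha>0$ and

$$y_t=y_{xx},\quad y(0,\cdot)=y_0,\quad y_x(t,0)=0,\quad y_x(t,1)=\varphi(y(t,1))+u(t). \tag{1.3}$$

Its stationary points solve (1.1) with $\mathcal K(u)=-\psi/\alpha$, where $\psi$ is the trace of the adjoint state at $x=1$. The problem need not be convex, so there may be several stationary points, and they may merge as the data vary.

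Kelley and Sachs [16] combined a projected Newton method with the multilevel iteration of Atkinson and Brakhage [1], [3]. They assume that $\mathcal K$ is smooth, that $\mathcal K'$ maps $L^p$ to $C(\Omega)$, that the linearization on the inactive set is nonsingular, and that the solution $u^*$ satisfies a quantitative form of strict complementarity. From these they derive an error bound

$$\|u-u^*\|\le\kappa\|\mathcal F(u)\|\quad\text{for }u\text{ near }u^* \tag{1.4}$$

[16, Theorem 2.11], and local convergence with q-order $1+\bar p/(pd)$, where $0<\bar p<1$ [16, Theorem 3.5].

Semismooth Newton methods [12], [19], [21] have since given superlinear convergence without strict complementarity. They are mesh independent when strict complementarity holds [13], and have been globalized for strongly convex problems [22]. Quadratic convergence is available if one solves a constrained linear problem at each step and assumes suitable stability of the solution [2]. Multilevel methods are analyzed in [15] for smooth equations and in [8], [9], [10] for control problems. All of these fast convergence results concern regular solutions. Moret [17] treats singular points of smooth parameter dependent equations by passing to an augmented system in which they become regular.

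Our purpose is to show that the cost of the regular case can be kept without regularity. Suppose that level $L$ has accuracy $2^{-L}$ and evaluation cost $2^{\gamma L}$, in the sense of Assumptions 2.1 and 2.2. Suppose also that the points with residual at most $\delta$ can be covered by $O(\delta^{-\nu})$ sets of diameter $O(\delta)$. Under (1.4) one can take $\nu=0$. For continuously differentiable $\mathcal K$ and a strictly complementary solution, one can take $\nu$ to be the dimension of the null space of the linearization. We prove three things.

1. If $\nu<\gamma$, a step from error $\delta$ to a set of iterates with residuals $O(\delta^2)$ costs one fine mesh evaluation and work of lower order. One of these iterates has error $O(\delta^2)$, and all do under (1.4) (Theorem 3.5).
2. Without an initial iterate, all solutions can be located to accuracy $O(2^{-L})$ at cost $O(2^{L\max(\gamma,\nu)})$, up to logarithmic factors if $\nu=\gamma$ (Theorem 3.6).
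3. For Lipschitz problems, no deterministic method has a smaller exponent, even for finding one approximate solution (Theorem 3.7).

Thus for $\gamma>1$ a strictly complementary turning point, simple bifurcation point, or regular curve of solutions costs no more, in order of magnitude, than a regular solution.

The algorithm draws on known ideas. It subdivides and discards boxes as in [6], and $\nu$ is an analog of the near-optimality dimension of [4]. Residuals are updated by coarse mesh differences, as in defect correction [20] and multilevel parametric integration [11]. The closest cost analysis we know is that of de Montbrun and Gerchinovitz [7] for multi-fidelity maximization. There each point of a net of the near-optimal set needs its own accurate evaluation, which in our notation gives the exponent $\gamma+\nu$. We obtain the maximum instead of the sum by moving to *coarser* meshes as the boxes shrink. This requires a representation of $\mathcal P$ on meshes that do not resolve the active set. For that we store, on each cell, a compressed distribution of the distances to the bounds.

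There are two main limitations. Our approximation assumption is stronger than the collective compactness used in [16], although only the operation counts depend on this (Proposition 4.2). Also, the search has constants that are exponential in the coarse mesh dimension. At regular, strictly complementary solutions it can be replaced by coarse linear solves (Proposition 4.1). We report no computations.

In § 2 we give the assumptions and bound $\nu$. In § 3 we describe and analyze the algorithm. In § 4 we discuss two variants and verify the assumptions for (1.2)–(1.3).

## 2. The Basic Estimate.

We write $\|\cdot\|$ for the norm of $X$ and for the induced operator norm, $\mu$ for Lebesgue measure, and $\chi_S$ for the characteristic function of $S$. Let $D=\{u\mid \operatorname{dist}(u,\mathcal U)\le1\}$. It is convenient to take the argument of $\mathcal P$ as the unknown, so we set

$$\mathcal T(v)=\mathcal K(\mathcal Pv),\qquad \mathcal R(v)=v-\mathcal T(v).$$

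Solutions $u^*$ of (1.1) correspond to zeros $v^*$ of $\mathcal R$ through $v^*=\mathcal K(u^*)$ and $u^*=\mathcal Pv^*$. Since $\mathcal P$ is nonexpansive,

$$\|\mathcal F(\mathcal Pv)\|\le\|\mathcal R(v)\|. \tag{2.1}$$

### 2.1. Approximation and Cost Assumptions.

Fix nested finite partitions of $\Omega$, called meshes $0,1,\dots$, into cells of positive measure whose diameters tend to zero. Let $X_m$ be the space of piecewise constant functions on mesh $m$, let $N_m=\dim X_m$, and let $Q_m$ be the projection onto $X_m$ by cell averages.

**ASSUMPTION 2.1.** *There are $\Lambda\ge1$ and maps $\mathcal K_m:D\to X_m$, with $\mathcal K_m(u)$ depending only on $Q_mu$, such that*

- *on $D$, the supremum norm and the Lipschitz constant of $\mathcal K$ are at most $\Lambda$;*
- *on $D$, those of $\mathcal E_m=\mathcal K-\mathcal K_m$ are at most $\Lambda2^{-m}$;*
- *$\|(I-Q_m)u_{min}\|$ and $\|(I-Q_m)u_{max}\|$ are at most $\Lambda2^{-m}$.*

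We also write $\mathcal K_m(Q_mu)$ for $\mathcal K_m(u)$. The assumption makes $\mathcal K(D)$ precompact, so (1.1) has a solution by Schauder's theorem. Differentiability is not required.

**ASSUMPTION 2.2.** *There are $\beta>0$ and $\gamma\ge\beta+1/2$ such that $N_m=O(2^{\beta m})$ and an evaluation of $\mathcal K_m$ takes $O(2^{\gamma m})$ operations. Each cell of mesh $m$ consists of a bounded number of cells of mesh $m+1$.*

We count arithmetic operations and comparisons on real numbers. The constant $\Lambda$, the cell measures, and the cell averages of the bounds are regarded as given.

The *coarse level* $l$ is the least integer with $2^l\ge32\Lambda$, and $Q=Q_l$. For $L\ge l$ let $\mathcal P_L$ be the projection with bounds $a=Q_Lu_{min}$ and $b=Q_Lu_{max}$. On $X_L$ put

$$\mathcal T_L(v)=\mathcal K_L(\mathcal P_Lv),\qquad \mathcal R_L(v)=v-\mathcal T_L(v),$$

and let $\tau_L=4\Lambda^22^{-L}$.

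**LEMMA 2.1.** *Let Assumption 2.1 hold and $L\ge l$.*

*(i) The Lipschitz constants of $\mathcal K_L$ and $\mathcal R_L$ are at most $2\Lambda$ and $3\Lambda$. Those of $(I-Q)\mathcal T$ and $(I-Q)\mathcal T_L$ are at most $1/8$.*

*(ii) $\|\mathcal R_L(v)-\mathcal R(v)\|\le\tau_L/2$ for $v\in X_L$.*

*(iii) If $v\in X$ and $w=\mathcal K_L(\mathcal Pv)$, then*
$$\|w-v\|\le\|\mathcal R(v)\|+\tau_L/4,\qquad \|\mathcal R_L(w)\|\le3\Lambda\|\mathcal R(v)\|+\tau_L.$$

*Proof.* We have $\|\mathcal P_Lv-\mathcal Pv\|\le\Lambda2^{-L}\le1/32$, so $\mathcal P_L$ maps into $D$. The first claims in (i) follow from $\mathcal K_L=\mathcal K-\mathcal E_L$. The others follow from $\|I-Q\|\le2$ and

$$(I-Q)\mathcal K=(I-Q)\mathcal E_l,\qquad (I-Q)\mathcal K_L=(I-Q)(\mathcal E_l-\mathcal E_L).$$

The difference in (ii) is at most $\Lambda2^{-L}+\Lambda^22^{-L}$. In (iii), $\|w-v\|\le\|\mathcal R(v)\|+\Lambda2^{-L}$. Hence

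$$\|\mathcal R(w)\|\le\|\mathcal R(v)\|+2\Lambda\|w-v\|\le3\Lambda\|\mathcal R(v)\|+\tau_L/2,$$

and (ii) applies. $\square$

The bound (1.4) can fail, but the error is always controlled by the residual together with the coarse part of the error.

**PROPOSITION 2.2.** *Let Assumption 2.1 hold. For all $v,w\in X$,*

$$\|v-w\|\le\tfrac87\big(\|Q(v-w)\|+2\|\mathcal R(v)-\mathcal R(w)\|\big). \tag{2.2}$$

*Proof.* Apply Lemma 2.1(i) to

$$v-w=Q(v-w)+(I-Q)(\mathcal R(v)-\mathcal R(w))+(I-Q)(\mathcal T(v)-\mathcal T(w)).\qquad\square$$

### 2.2. Results on the Sets of Approximate Solutions.

Let $Z_\delta=\{v\mid\|\mathcal R(v)\|\le\delta\}$. For $B\subset X$ let $n_B(\delta)$ be the least number of closed balls of radius $\delta$ in $X_l$ that cover $Q(Z_\delta\cap B)$. We say that $B$ *has exponent* $\nu\ge0$ if, for some $A\ge1$,

$$n_B(\delta)\le A\max(1,\delta^{-\nu})\quad\text{for all }\delta>0. \tag{2.3}$$

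A *solution* has exponent $\nu$ if some open ball about $v^*$ does. The *problem* has exponent $\nu$ if $X$ does.

By (2.2), $Z_\delta\cap B$ is a union of $n_B(\delta)$ sets of diameter at most $7\delta$. Conversely, a cover by $n$ sets of diameter $O(\delta)$ gives $n_B(\delta)=O(n)$. So these notions do not depend on the meshes.

In [16], (1.4) is proved for continuous $u$ and a map $\mathcal K$ with continuous values. It then holds for all $u$ near $u^*$, with a larger $\kappa$. Indeed, $u'=\mathcal P(\mathcal K(u))$ is continuous, $\|u-u'\|=\|\mathcal F(u)\|$, and $\|\mathcal F(u')\|=O(\|\mathcal F(u)\|)$.

We call $u^*$ *strictly complementary* if the set where $v^*$ equals $u_{min}$ or $u_{max}$ has measure zero. This is implied by [16, Assumption 2.4]. Let $\chi$ be the characteristic function of the inactive set $\{u_{min}<v^*<u_{max}\}$.

**THEOREM 2.3.** *Let Assumption 2.1 hold.*

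*(a) The problem has exponent $N_l$. If every solution has exponent $\nu$, so does the problem.*

*(b) A solution that satisfies (1.4) has exponent $0$.*

*(c) Let $u^*$ be strictly complementary, and let $\mathcal K$ be continuously Fréchet differentiable near $u^*$. If the null space of $I-\chi\mathcal K'(u^*)\chi$ has dimension $k$, then $u^*$ has exponent $k$.*

*Proof.* (a) $Z_\delta$ lies in the ball of radius $\Lambda+\delta$ about $0$. This gives the first claim, and also shows that $n_X(\delta)$ is bounded for $\delta$ bounded away from zero.

Since $\mathcal T$ has precompact range, any sequence with $\mathcal R(v_i)\to0$ has a subsequence converging to a zero of $\mathcal R$. Hence finitely many open balls with exponent $\nu$ cover the zeros of $\mathcal R$, and they cover $Z_\delta$ for small $\delta$.

(b) For $v$ near $v^*$, (2.1) gives

$$\|v-v^*\|\le\|\mathcal R(v)\|+\Lambda\|\mathcal Pv-u^*\|\le(1+\Lambda\kappa)\|\mathcal R(v)\|.$$

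So the part of $Z_\delta$ near $v^*$ has diameter $O(\delta)$.

(c) Let $\mathcal A=\mathcal K'(u^*)$. The map $\mathcal K_m$ is constant in any direction $h$ with $Q_mh=0$, so $\|\mathcal Ah\|\le\Lambda2^{-m}\|h\|$ for such $h$. Therefore $\|\mathcal A(I-Q_m)\|\le2\Lambda2^{-m}$, $\mathcal A$ is compact, and

$$\|\mathcal Ah\|\le\Lambda\|Q_mh\|+2\Lambda2^{-m}\|h\|\quad\text{for all }h\in X. \tag{2.4}$$

In particular $\|\mathcal A\chi_S\|\to0$ as $\mu(S)\to0$.

Let $S_s$ be the set where $v^*$ is within $s$ of one of the bounds. By strict complementarity $\mu(S_s)\to0$ as $s\to0$. If $v$ and $w$ are within $s$ of $v^*$, then $\mathcal Pv-\mathcal Pw-\chi(v-w)$ vanishes outside $S_s$ and is bounded pointwise by $|v-w|$. Together with the continuity of $\mathcal K'$, this shows that

$$\operatorname{Lip}(\mathcal T-\mathcal A\chi)\to0\ \text{ on the ball of radius } s \text{ about } v^*,\ \text{ as } s\to0. \tag{2.5}$$

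The operator $I-\mathcal A\chi$ is Fredholm and has the same nullity $k$ as $I-\chi\mathcal A\chi$. If $\Pi$ is a bounded projection onto its null space, then $\|h\|\le C(\|(I-\mathcal A\chi)h\|+\|\Pi h\|)$. By (2.5), on a small ball $B$ about $v^*$,

$$\|v-w\|\le2C\big(\|\mathcal R(v)-\mathcal R(w)\|+\|\Pi(v-w)\|\big).$$

For $\delta\le1$, cover $\Pi B$ by $O(\delta^{-k})$ sets of diameter $\delta$. Their preimages in $Z_\delta\cap B$ have diameter $O(\delta)$. $\square$

## 3. The Algorithm.

We first explain how $\mathcal P_L$ is represented on coarser meshes. We then define the iteration and estimate its accuracy and cost. Assumption 2.1 is in force throughout, and Assumption 2.2 is used only to count operations.

### 3.1. Coarse Representation of the Constraints.

With $x^+=\max(x,0)$ we have

$$\mathcal P_Lv=a+(v-a)^+-(v-b)^+.$$

A *list* is a finitely supported probability measure $\pi$ on $R$, stored with its atoms in increasing order. Put $\phi_\pi(s)=\int(x+s)^+\,d\pi(x)$. The next lemma is a form of the classical second order approximation of convex functions by polygons; see [18].

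**LEMMA 3.1.** *Let $R_0>0$ and let $M$ be a positive integer. A list $\pi$ with $n$ atoms can be compressed, in $O(n+M)$ operations, to a list $\pi'$ with at most $2M+2$ atoms such that $|\phi_\pi-\phi_{\pi'}|\le2R_0/M^2$ on $[-R_0,R_0]$.*

*Proof.* Form one group from the mass to the left of $-R_0$ and one from the mass to the right of $R_0$. Sweep through the remaining mass from left to right. Start a new group at each point that divides $[-R_0,R_0]$ into $M$ equal parts, and whenever the accumulated mass reaches a multiple of $1/M$, splitting atoms if necessary. This gives at most $2M$ further groups, each of mass at most $1/M$ and diameter at most $2R_0/M$.

Replace every group by one atom at its barycenter. The function $x\mapsto(x+s)^+$ is affine on the convex hull of every group, except for at most one whose hull has $-s$ in its interior. For $|s|\le R_0$ that group is not one of the two outer ones, so it changes $\phi_\pi(s)$ by at most $2R_0/M^2$. $\square$

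Let $v\in X_L$ and $m\le L$. A *table for $v$ on mesh $m$, with range $R_0$ and error $\eta$,* assigns to each cell $S$ of mesh $m$ two lists $\pi^a_S$ and $\pi^b_S$ such that

$$\Big|\phi_{\pi_S^a}(s)-\frac1{\mu(S)}\int_S(v-a+s)^+\Big|\le\eta\quad\text{for }|s|\le R_0,$$

and likewise for $b$. Its *value* is the function $p\in X_m$ equal to $Q_ma+\phi_{\pi^a_S}(0)-\phi_{\pi^b_S}(0)$ on $S$. Thus

$$\|p-Q_m\mathcal P_Lv\|\le2\eta. \tag{3.1}$$

On mesh $L$, one atom per list gives an exact table with unlimited range. We use three operations on tables.

- *Shift.* If $z\in X_m$, translating the lists of each cell by the value of $z$ there gives a table for $v+z$. The range drops by $\|z\|$ and the error is unchanged.
- *Merge.* Averaging the lists of subcells, with weights proportional to their measures, gives a table on a coarser mesh with the same range and error.
- *Compress.* Applying Lemma 3.1 to each list adds $2R_0/M^2$ to the error.

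### 3.2. The Iteration.

The input is a level $L\ge l$, a function $v_0\in X_L$, a tolerance $\epsilon\in(0,1]$, and a radius $r\ge16\epsilon$. Let $r_j=2^{-j}r$ and let $J$ be the largest index with $r_J\ge8\epsilon$, so that $r_J<16\epsilon$. Set $m_0=L$ and, for $1\le j\le J$,

$$\omega_j=\min(j+2,\,J-j+3),\qquad q_j=\omega_j^2r_j/\epsilon,$$

$$m_j=\min\big(L,\lceil\log_2(120\Lambda^2q_j)\rceil\big),\qquad M_j=\lceil22\Lambda\sqrt{q_j}\,\rceil.$$

Since $\omega_j\ge3$ and $|\omega_{j+1}-\omega_j|\le1$, we have $1/4\le q_{j+1}/q_j\le1$. Consequently $L=m_0\ge m_1\ge\dots\ge m_J\ge l$, and $m_j-m_{j+1}\le2$ for $j\ge1$. Moreover

$$\sum_{j=1}^J r_j/q_j\le2\epsilon\sum_{i\ge3}i^{-2}\le\epsilon. \tag{3.2}$$

The algorithm builds a tree. A node of depth $j$ represents a function $v\in X_L$. It stores an approximate residual $g\in X_{m_j}$ and a table for $v$ on mesh $m_j$, with value $p$. The root represents $v_0$ and stores $g=\mathcal R_L(v_0)$ and the exact table. A node of depth $j$ is *retained* if

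$$\|g\|\le7\Lambda r_j. \tag{3.3}$$

For $1\le j\le J$, each retained node of depth $j-1$ has one child for every $\sigma\in X_l$ with values $\pm1$. The child represents $v'=v+z$, where

$$z=r_j\sigma-(I-Q)g. \tag{3.4}$$

Its table is obtained by shifting the parent's table by $z$, merging to mesh $m_j$, and compressing with $R_0=29\Lambda r_j$ and $M=M_j$. If $p'$ is the value of this table, the child's approximate residual is

$$g'=g+z-\mathcal K_{m_j}(p')+\mathcal K_{m_j}(Q_{m_j}p). \tag{3.5}$$

Since $g+z\in X_l$, we have $g'\in X_{m_j}$. By (3.3) and (3.4),

$$z\in X_{m_{j-1}},\qquad\|z\|\le29\Lambda r_j. \tag{3.6}$$

The output $\mathcal V$ is the set of functions represented by the retained nodes of depth $J$. It is returned as a tree of increments $z$, and the sums $v+z$ are never formed during the search. Any one element of $\mathcal V$ can be written out in $O(JN_L)$ operations.

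**LEMMA 3.2.** *Along any branch whose increments satisfy (3.6), the evaluations in (3.5) are defined, and $\|g-\mathcal R_L(v)\|\le\epsilon$ at every node.*

*Proof.* Index the nodes of the branch by their depth. By (3.6) and induction, table $j$ has range $29\Lambda r_j$. Its compression adds an error of at most $58\Lambda r_j/M_j^2\le r_j/(8\Lambda q_j)$. By (3.2), every table has error at most $\epsilon/(8\Lambda)$. Define

$$\tilde u_j=\mathcal P_Lv_j+p_j-Q_{m_j}\mathcal P_Lv_j.$$

By (3.1), $\|\tilde u_j-\mathcal P_Lv_j\|\le\epsilon/(4\Lambda)$, so $\tilde u_j\in D$. Also $Q_{m_j}\tilde u_j=p_j$ and $Q_{m_j}\tilde u_{j-1}=Q_{m_j}p_{j-1}$. Hence the two evaluations in (3.5) are $\mathcal K_{m_j}(\tilde u_j)$ and $\mathcal K_{m_j}(\tilde u_{j-1})$.

Let $d_j=g_j-v_j+\mathcal K_L(\tilde u_j)$. Then $d_0=0$ and

$$d_j-d_{j-1}=(\mathcal K_L-\mathcal K_{m_j})(\tilde u_j)-(\mathcal K_L-\mathcal K_{m_j})(\tilde u_{j-1}).$$

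The map $\mathcal K_L-\mathcal K_{m_j}$ vanishes if $m_j=L$. Otherwise its Lipschitz constant is at most $2\Lambda2^{-m_j}\le1/(60\Lambda q_j)$. Since

$$\|\tilde u_j-\tilde u_{j-1}\|\le29\Lambda r_j+\epsilon/2\le30\Lambda r_j,$$

we get $\|d_j-d_{j-1}\|\le r_j/(2q_j)$. By (3.2), $\|d_j\|\le\epsilon/2$. Finally,

$$\|g_j-\mathcal R_L(v_j)\|\le\|d_j\|+2\Lambda\|\tilde u_j-\mathcal P_Lv_j\|\le\epsilon.\qquad\square$$

**LEMMA 3.3.** *Every node is within $29\Lambda r$ of $v_0$. A retained node of depth $j$ satisfies $\|\mathcal R_L(v)\|\le8\Lambda r_j$, so $\|\mathcal R_L(v)\|\le128\Lambda\epsilon$ on $\mathcal V$. If $w\in X_L$, $\|w-v_0\|\le r$, and $\|\mathcal R_L(w)\|\le\epsilon$, then $\|w-v\|\le32\epsilon$ for some $v\in\mathcal V$.*

*Proof.* The first two claims follow from (3.6), (3.3), and Lemma 3.2. For the third we show by induction that at each depth $j$ some node satisfies

$$\|Q(w-v)\|\le r_j,\qquad\|w-v\|\le2r_j. \tag{3.7}$$

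Such a node is retained, because $\|g\|\le2\epsilon+6\Lambda r_j\le7\Lambda r_j$.

The root satisfies (3.7). Let $v$ satisfy (3.7) at depth $j-1$, and take the child for which $\sigma$ is the sign of $Q(w-v)$, with either sign at a zero. Since $Qv'=Qv+r_j\sigma$, we have $\|Q(w-v')\|\le r_j$. Furthermore

$$(I-Q)(w-v')=(I-Q)\big[\mathcal T_L(w)-\mathcal T_L(v)+\mathcal R_L(w)+g-\mathcal R_L(v)\big].$$

By Lemmas 2.1(i) and 3.2, the norm of this is at most $4r_j/8+4\epsilon\le r_j$. This proves (3.7) at depth $j$. Take $j=J$. $\square$

Let $\Phi(x)=x^{\max(\gamma,\nu)}$ if $\nu\ne\gamma$, and $\Phi(x)=x^\gamma(\log x)^{2\gamma+1}$ if $\nu=\gamma$.

**LEMMA 3.4.** *Let Assumption 2.2 hold, and let $B$ contain the closed ball of radius $29\Lambda r$ about $v_0$. Suppose that $H\ge1$ and $n_B(\delta)\le H\max(1,r/\delta)^\nu$ for all $\delta\ge\epsilon$. Apart from the evaluation of $\mathcal K_L$ at the root, the algorithm uses*

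$$O\big(L2^{\beta L}+H(1+\tau_L/\epsilon)^{N_l}\,\Phi(r/\epsilon)\big) \tag{3.8}$$

*operations. The implied constant depends only on $\Lambda$, $\nu$, and the constants in Assumption 2.2.*

*Proof.* At depth $j$ we have $Qv=Qv_0+\sum_{i\le j}r_i\sigma_i$. Distinct nodes therefore give distinct points of a translated cubic lattice in $X_l$ with spacing $2r_j$. By Lemmas 3.3 and 2.1(ii), the retained nodes lie in $Z_\delta\cap B$ with $\delta=8\Lambda r_j+\tau_L$. A ball of radius $\delta$ contains at most $(1+\delta/r_j)^{N_l}$ lattice points. So the number of retained nodes of depth $j$ is at most

$$H\,2^{\nu j}\,(9\Lambda+\tau_L/\epsilon)^{N_l}.$$

Each has at most $2^{N_l}$ children.

Consider a child of depth $j\ge2$. Its parent's table has $O(q_j^\beta)$ lists with $O(\sqrt{q_j})$ atoms each. Since $m_{j-1}-m_j\le2$, each new list is merged from a bounded number of sorted lists. All table and vector operations thus cost $O(q_j^{\beta+1/2})$. The two evaluations in (3.5) cost $O(q_j^\gamma)$, and this dominates. For the root and its boundedly many children there is an additional cost $O(L2^{\beta L})$ for fine mesh vector operations and sorting.

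Since $q_j\le16\omega_j^22^{J-j}$, it remains to bound

$$\sum_{j=1}^J2^{\nu j}\,2^{\gamma(J-j)}\,\omega_j^{2\gamma}.$$

If $\nu<\gamma$, use $\omega_j\le j+2$ to get $O(2^{\gamma J})$. If $\nu>\gamma$, use $\omega_j\le J-j+3$ to get $O(2^{\nu J})$. If $\nu=\gamma$, the sum is $O(J^{2\gamma+1}2^{\gamma J})$. As $2^J\le r/\epsilon$, (3.8) follows. $\square$

### 3.3. The Main Results.

The first theorem is the counterpart of [16, Theorem 3.5]. The algorithm does not need to know $\nu$, $\gamma$, or $\kappa$.

**THEOREM 3.5.** *Let Assumptions 2.1 and 2.2 hold, and let $u^*$ be a solution with exponent $\nu<\gamma$. Let $\delta>0$ be sufficiently small and $\|u_c-u^*\|\le\delta$. Let $L$ be the least level with $\tau_L\le\delta^2$, and let $m=\lceil\log_2(1/\delta)\rceil$. Given $Q_mu_c$, run the algorithm with*

$$v_0=\mathcal K_m(u_c),\qquad r=3\Lambda\delta,\qquad\epsilon=\tau_L,$$

*and put $U_+=\mathcal P(\mathcal V)$. Then*

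*(i) $\|\mathcal F(u_+)\|\le129\Lambda\delta^2$ for every $u_+\in U_+$;*

*(ii) $\|u_+-u^*\|\le33\delta^2$ for some $u_+\in U_+$, and if (1.4) holds then $\|u_+-u^*\|\le129\kappa\Lambda\delta^2$ for every $u_+\in U_+$;*

*(iii) the cost is one evaluation of $\mathcal K_L$ and*

$$O\big(L2^{\beta L}+2^{(\gamma+\nu)L/2}\big)=o(2^{\gamma L})$$

*further operations.*

*Proof.* For small $\delta$ we have $m\le L$, $l\le L$, and $16\epsilon\le r\le1$. Also $\|v_0-v^*\|\le2\Lambda\delta$. By Lemma 2.1(iii), $w=\mathcal K_L(u^*)$ satisfies $\|w-v^*\|\le\tau_L/4$ and $\|\mathcal R_L(w)\|\le\epsilon$, and so $\|w-v_0\|\le r$. Lemma 3.3 gives $v\in\mathcal V$ with $\|\mathcal Pv-u^*\|\le\|v-v^*\|\le33\tau_L$.

For every $v\in\mathcal V$, (2.1) and Lemmas 2.1(ii) and 3.3 give $\|\mathcal F(\mathcal Pv)\|\le129\Lambda\tau_L$. All nodes are within $O(\delta)$ of $v^*$, so (1.4), if it holds, applies to $\mathcal Pv$. This proves (i) and (ii).

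For small $\delta$ the ball of radius $29\Lambda r$ about $v_0$ lies in a fixed ball that satisfies (2.3). Lemma 3.4 therefore applies with $H=Ar^{-\nu}$. Both $1/r$ and $r/\epsilon$ are $O(2^{L/2})$, and $v_0$ costs $O(2^{\gamma L/2})$. This proves (iii). $\square$

Under (1.4) we have $\nu=0$ by Theorem 2.3(b). The choice $\delta=\kappa\|\mathcal F(u_c)\|\le\kappa(1+\Lambda)\|u_c-u^*\|$ then gives

$$\|u_+-u^*\|=O(\|u_c-u^*\|^2),$$

with no condition on the active set.

Without (1.4), it is natural that the output is a set. Each $v\in\mathcal V$ gives an exact solution of the problem in which $\mathcal K$ is changed by the fixed function $\mathcal R(v)$, and this change is of the order of the truncation error.

The single evaluation in (iii) also suffices to go below truncation error. Take $\epsilon=2^{-sL}\tau_L$, where $s>0$ and $s(N_l+\gamma)<(\gamma-\nu)/2$. By (3.8) the further work is still $o(2^{\gamma L})$. By Lemma 3.3, every zero of $\mathcal R_L$ within $r$ of $v_0$ is then located to within $32\epsilon=o(\tau_L)$.

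The second theorem needs no initial iterate. By Theorem 2.3(a), it applies to every problem that satisfies the two assumptions.

**THEOREM 3.6.** *Let Assumptions 2.1 and 2.2 hold, and let the problem have exponent $\nu$. For $L$ sufficiently large, run the algorithm with $v_0=0$, $r=2\Lambda$, and $\epsilon=\tau_L$. Then every $u\in\mathcal P(\mathcal V)$ satisfies $\|\mathcal F(u)\|\le129\Lambda\tau_L$, and every solution of (1.1) is within $33\tau_L$ of $\mathcal P(\mathcal V)$. The total cost is $O(\Phi(2^L))$. In particular it is $O(2^{\gamma L})$ if $\nu<\gamma$. The cost bound uses (2.3) only for $\delta\ge2^{-L}$.*

*Proof.* For each solution $u^*$, the function $w=\mathcal K_L(u^*)$ satisfies $\|w\|\le2\Lambda$. The accuracy statements now follow as in the previous proof. For the cost, apply Lemma 3.4 with $B=X$ and $H=A$, and add the evaluation at the root. $\square$

For the lower bound we use the following result of Hirsch, Papadimitriou, and Vavasis [14], later sharpened in [5]. For each $k\ge3$ there are $M\ge1$ and $c_k>0$ with this property, where $R^k$ has the maximum norm. Suppose a deterministic algorithm uses only function values and finds $x$ with $|f(x)-x|\le\eta$ for every $M$-Lipschitz map $f:[0,1]^k\to[0,1]^k$. If $\eta$ is small, it needs at least $c_k\eta^{2-k}$ values for some $f$.

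**THEOREM 3.7.** *Let $\gamma\ge3/2$, $\nu\ge0$, and $\nu'<\nu$. Take $\Omega=[0,1]$, dyadic meshes, and bounds $\pm1$. There are $\Lambda$ and $A$ for which the following holds. Let $\mathcal C_L$ be the class of problems that satisfy Assumption 2.1, and satisfy (2.3) with $B=X$ for $\delta\ge2^{-L}$. Consider a deterministic algorithm that learns about $\mathcal K$ only by evaluating the maps $\mathcal K_m$, at price $2^{\gamma m}$. Suppose it returns a point with $\|\mathcal F(u)\|\le C_02^{-L}$ for every problem in $\mathcal C_L$. Then, for large $L$, it pays at least $c\,2^{L\max(\gamma,\nu')}$ on some problem in $\mathcal C_L$, where $c>0$ is independent of $L$ and of the algorithm.*

*Proof.* Let $s=2C_02^{-L}\le1$, and consider the two constant maps $\mathcal K=\pm s$. Put $\mathcal K_m=0$ if $2^{-m}\ge s$, and $\mathcal K_m=\mathcal K$ otherwise. Both problems are in $\mathcal C_L$ for any $\Lambda,A\ge1$, and no $u$ is an acceptable answer for both. So the algorithm must use a level with $2^{-m}<s$, at a price above $s^{-\gamma}$. This settles the case $\nu'\le\gamma$.

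Now let $\nu'>\gamma$. Choose $k=2^i\ge4$ with $k>\nu$ and $\nu(1-2/k)\ge\nu'$, and identify $X_i$ with $R^k$. Let $\Pi$ be the coordinatewise projection onto $[0,1]^k$, and let $\rho=2^{-(1-\nu/k)L}$. For $f$ as above define

$$\mathcal K(u)=\rho f(\Pi(Q_iu/\rho)),$$

with $\mathcal K_m=\mathcal K$ for $m\ge i$ and $\mathcal K_m=0$ for $m<i$. Assumption 2.1 holds with $\Lambda=kM$.

The set $Z_\delta$ lies within $\delta$ of the cube $\rho[0,1]^k$. Hence $n_X(\delta)\le A\max(1,\rho/\delta)^k$, with $A$ independent of $f$ and $L$. For $\delta\ge2^{-L}$ we have $\rho\le\delta^{1-\nu/k}$, so $(\rho/\delta)^k\le\delta^{-\nu}$. The problem is therefore in $\mathcal C_L$.

Suppose $\|\mathcal F(u)\|\le C_02^{-L}$. Then $x=\Pi(Q_iu/\rho)$ satisfies $|x-f(x)|\le C_02^{-\nu L/k}$, because $\Pi$ is nonexpansive and fixes $f(x)$. Each evaluation of a map $\mathcal K_m$ costs at least $1$ and reveals at most one value of $f$. So for some $f$ the algorithm pays at least $c\,2^{\nu(1-2/k)L}\ge c\,2^{\nu'L}$. $\square$

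The maps in the second construction are only Lipschitz continuous. We do not claim that the exponent is optimal for finding one solution of a smooth problem when $\nu>\gamma$.

## 4. Implementation and a Control Problem.

At a regular, strictly complementary solution the tree can be reduced to one branch. The result is an iteration of Atkinson–Brakhage type whose only linear solves are on the fixed coarse mesh.

**PROPOSITION 4.1.** *Let Assumptions 2.1 and 2.2 and the hypotheses of Theorem 2.3(c) hold, with $k=0$. Put $\mathcal A=\mathcal K'(u^*)$ and $M_0=\|(I-\mathcal A\chi)^{-1}\|$. Suppose we are given a linear map $\mathcal B$ on $X_l$ with $\|\mathcal A\chi-\mathcal BQ\|\le1/(16M_0)$. Replace (3.4) by the single increment*

$$z=-(I-\mathcal B)^{-1}Qg-(I-Q)g,$$

*omit the test (3.3), and stop at the last depth $j\le J$ with $r_j\ge8M_0\epsilon$. Then Theorem 3.5 holds with $\nu=0$, a single output, and different constants. Such maps $\mathcal B$ exist if $\Lambda$, and hence $l$, is taken large enough.*

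*Proof.* We have $\|(I-\mathcal BQ)^{-1}\|\le2M_0$, $z=-(I-\mathcal BQ)^{-1}g$, and $g+z\in X_l$. The argument for (2.5) applies to $\mathcal T_L$, with $S_s$ replaced by $S_{s+\Lambda2^{-L}}$ and an extra term $\Lambda2^{-L}$ from $\mathcal E_L$. So for small $\delta$ the map $\mathcal T_L-\mathcal BQ$ has Lipschitz constant at most $1/(8M_0)$ on the ball of radius $2r$ about $v^*$.

With $w=\mathcal K_L(u^*)$,

$$(I-\mathcal BQ)(v'-w)=(\mathcal T_L-\mathcal BQ)(v)-(\mathcal T_L-\mathcal BQ)(w)-\mathcal R_L(w)-(g-\mathcal R_L(v)).$$

Suppose that $\|v-w\|\le r_{j-1}$ and that (3.6) has held so far. Lemma 3.2 gives

$$\|v'-w\|\le r_{j-1}/4+4M_0\epsilon\le r_j.$$

Then $\|z\|\le3r_j$, so (3.6) continues to hold. By induction the final error is $O(\epsilon)$. The cost is counted as in Lemma 3.4, with one node at each depth.

For the last claim it suffices to show that $\|\mathcal A\chi-Q_m\mathcal A\chi Q_m\|\to0$. Since $(I-Q_m)\mathcal K=(I-Q_m)\mathcal E_m$, we have $\|(I-Q_m)\mathcal A\|\to0$. For any fixed cell $S$,

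$$\int_S\chi\,(I-Q_m)h=\int_\Omega h\,(I-Q_m)(\chi\chi_S),$$

and $Q_m\to I$ strongly in $L^1$. Hence $\|Q_i\chi(I-Q_m)\|\to0$ for each $i$, and (2.4) gives $\|\mathcal A\chi(I-Q_m)\|\to0$. $\square$

Next we show that the accuracy statements in Theorem 3.5 need only the differentiability and smoothing hypotheses of [16]. In this form the step is an inexact version of Newton's method for variational inequalities [2], and we claim no operation count.

**PROPOSITION 4.2.** *Drop Assumptions 2.1 and 2.2. Let $\mathcal K:X\to C(\Omega)$ be completely continuous. Near a solution $u^*$, let $\mathcal K'$ be Lipschitz continuous and let $\mathcal K'(u)$ be bounded from $L^p$ to $C(\Omega)$ for some $p<\infty$. Let $\|u_c-u^*\|\le\delta$ with $\delta$ small. Then the algorithm, applied to the linearization of $\mathcal K$ at $u_c$ on a suitable subsequence of the meshes, satisfies (i) and (ii) of Theorem 3.5 with different constants.*

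*Proof.* Let $\mathcal A=\mathcal K'(u_c)$ and $\hat{\mathcal K}(u)=\mathcal K(u_c)+\mathcal A(u-u_c)$. We can write $\mathcal Ah(t)=\int k_th$ with $k_t\in L^1$. Since $\mathcal A$ is compact, it maps the unit ball to an equicontinuous set, so $t\mapsto k_t$ is continuous in $L^1$. Hence $\|(I-Q_m)\mathcal A\|\to0$ and

$$\|\mathcal A(I-Q_m)\|=\sup_t\|(I-Q_m)k_t\|_{L^1}\to0.$$

After passing to a subsequence of meshes, $\hat{\mathcal K}$ and $\hat{\mathcal K}_m=Q_m\hat{\mathcal K}Q_m$ satisfy Assumption 2.1 with $\Lambda$ independent of $u_c$.

Within distance $O(\delta)$ of $u_c$ we have $\hat{\mathcal K}-\mathcal K=O(\delta^2)$. In particular $\|\hat{\mathcal R}(v^*)\|\le C\delta^2$, where $\hat{\mathcal R}$ is the residual for $\hat{\mathcal K}$. Choose $L$ and $m$ as in Theorem 3.5, and take

$$v_0=\hat{\mathcal K}_m(u_c),\qquad r=3\Lambda\delta,\qquad\epsilon=\tau_L+3\Lambda C\delta^2.$$

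By Lemmas 2.1 and 3.3, all outputs have $\|\hat{\mathcal R}(v)\|=O(\delta^2)$, and one is within $O(\delta^2)$ of $v^*$. All are within $O(\delta)$ of $v^*$, so $\|\mathcal R(v)\|=O(\delta^2)$ as well. Now apply (2.1) and, if it holds, (1.4). $\square$

We finish with the control problem (1.2)–(1.3), for which $\Omega=[0,T]$. Let $e^{t\Delta}$ be the Neumann heat semigroup on $[0,1]$, and let

$$\theta(t)=1+2\sum_{n\ge1}e^{-n^2\pi^2t}$$

be its kernel at $(1,1)$. By Duhamel's formula, the traces $\xi$ and $\psi$ of the state and the adjoint state at $x=1$ satisfy

$$\xi=\xi_0+V(\varphi(\xi)+u),\qquad\psi=\psi_0+W(\varphi(\xi)+u)+V^*(\varphi'(\xi)\psi). \tag{4.1}$$

Here $\xi_0(t)=(e^{t\Delta}y_0)(1)$, $\psi_0(t)=(e^{(2T-t)\Delta}y_0-e^{(T-t)\Delta}y_d)(1)$,

$$Vh(t)=\int_0^t\theta(t-s)h(s)\,ds,\qquad Wh(t)=\int_0^T\theta(2T-t-s)h(s)\,ds,$$

and $V^*$ is the $L^2$ adjoint of $V$.

Let mesh $m$ consist of $4^m$ equal intervals. Define $V_m$, $V_m^*$, and $W_m$ by replacing each kernel by its midpoint value on every product of two distinct cells, and by zero on the diagonal products. Replace $\xi_0$ and $\psi_0$ by their midpoint values. The resulting version of (4.1) is solved explicitly, by forward substitution for $\xi_m$ and backward substitution for $\psi_m$. Put $\mathcal K_m(u)=-\psi_m/\alpha$. We regard the required values of $\theta$, $\xi_0$, and $\psi_0$ as tabulated, and count an evaluation of $\varphi$ or $\varphi'$ as one operation.

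**PROPOSITION 4.3.** *Let $\varphi\in C^2(R)$, with $\varphi'$ bounded and $\varphi''$ locally Lipschitz. Let $y_0$ and $y_d$ be Lipschitz, and let $u_{min}$ and $u_{max}$ be Hölder continuous with exponent $1/2$. Then $\mathcal K$ is continuously Fréchet differentiable, and Assumptions 2.1 and 2.2 hold with $\beta=2$ and $\gamma=4$.*

*Proof.* An evaluation of $\mathcal K_m$ takes $O(N_m^2)$ operations, which gives Assumption 2.2. Let $h=T4^{-m}$. The bounds, $\xi_0$, and $\psi_0$ are Hölder continuous with exponent $1/2$, so their discretization errors are $O(2^{-m})$.

On $(0,2T]$ we have $\theta(t)=O(t^{-1/2})$ and $\theta'(t)=O(t^{-3/2})$. Since $2T-t-s\ge|t-s|$, all three kernels are $O(|t-s|^{-1/2})$, with gradients $O(|t-s|^{-3/2})$ off the diagonal. Treating equal or adjacent cells separately from the others, we obtain

$$\|V-V_m\|+\|V^*-V_m^*\|+\|W-W_m\|=O\Big(h^{1/2}+h\int_h^\infty s^{-3/2}\,ds\Big)=O(2^{-m}). \tag{4.2}$$

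In the supremum norm weighted by $e^{-\lambda t}$, the norm of $V$ tends to zero as $\lambda\to\infty$. The same is true of $V^*$ with the weight $e^{\lambda t}$. Fix a large $\lambda$. By (4.2) and a Neumann series, the inverses of

$$I-Vc,\qquad I-V^*c,\qquad I-V_mc,\qquad I-V_m^*c$$

are bounded uniformly for large $m$ and all multipliers $c$ with $\|c\|\le\sup|\varphi'|$. The finitely many remaining $m$ are covered because $V_mc$ and $V_m^*c$ are nilpotent.

It follows that $\xi$, $\psi$, $\xi_m$, and $\psi_m$ are bounded uniformly on $D$. Subtracting the discrete equations from (4.1) gives first $\xi-\xi_m=O(2^{-m})$ and then $\psi-\psi_m=O(2^{-m})$.

By the implicit function theorem these functions are continuously differentiable in $u$. The derivatives in a direction $\dot u$ solve

$$\dot\xi=V(\varphi'(\xi)\dot\xi+\dot u),\qquad\dot\psi=W(\varphi'(\xi)\dot\xi+\dot u)+V^*(\varphi''(\xi)\psi\dot\xi+\varphi'(\xi)\dot\psi),$$

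and the same equations with subscripts $m$. Corresponding operators and coefficients differ by $O(2^{-m})$. Hence $\|\dot\psi\|=O(\|\dot u\|)$ and $\|\dot\psi-\dot\psi_m\|=O(2^{-m}\|\dot u\|)$, uniformly on $D$. Since $D$ is convex, these are the required Lipschitz bounds. $\square$

Under the hypotheses of Proposition 4.3, suppose that each stationary point of (1.2)–(1.3) either satisfies (1.4) or is strictly complementary with nullity at most three. By Theorems 2.3 and 3.6, all stationary points, even if there are infinitely many, are then located to accuracy $O(2^{-L})$ without an initial iterate in $O(2^{4L})$ operations. This is the order of the cost of one gradient evaluation with this discretization.
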